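# Bad regularity makes the edge of stability rare but does not remove it: exact probability, learning rate threshold, and reversed balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xu, Zhao and Tao proposed that a large degree of regularity suppresses the edge of stability (EoS). For the objective $(1-(xy)^b)^2/(2b^2)$ with odd $b\ge3$, and normalized learning rates up to about $4$, they proved *one-sided stability*: the limiting sharpness of gradient descent is at most $1/h$, where $h$ is the learning rate. We determine how far this result extends, for every integer $b\ge2$. Far from the minimizers, the constant $4$ can be raised to any number below the degree of regularity $2b$, and to none above it. Moreover, every initial condition with $|x_0|\neq|y_0|$ and large $|x_0y_0|$ has an open interval of learning rates that produces EoS. Under Gaussian initialization at the scale of their theorem, EoS has probability
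$$\Theta\big(h/\log^{\kappa}(1/h)\big),\qquad \kappa=\frac{\log(3b-1)}{\log(3-1/b)},$$
so the regularity changes only the exponent of the logarithm. This is the end point of a power law for the limiting sharpness, which we also determine up to constants. The cause is a cascade of loss spikes that increases the imbalance by a polynomial factor.

## 1 Introduction

Gradient descent (GD) with a large learning rate $h$ has implicit biases that gradient flow lacks. The sharpness can rise and settle near $2/h$, which is the *edge of stability* (Cohen et al., 2021). The layers can approach each other in size, which is *balancing* (Wang et al., 2022). The loss can spike before GD reaches a flatter region, which is the *catapult* (Lewkowycz et al., 2020).

Wang et al. (2023) relate these phenomena to the *degree of regularity* $\mathrm{dor}(F)$, the growth exponent of $F$ in an objective $F(xy)$. They prove EoS and balancing for a family with $\mathrm{dor}\le1$. Their examples of bad regularity are
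$$f(x,y)=F(xy),\qquad F(s)=\frac{(1-s^b)^2}{2b^2},\qquad \mathrm{dor}(F)=2b,\tag{1}$$
with odd $b\ge3$, trained with
$$h=\frac{\lambda}{(x_0^2+y_0^2+4)(x_0y_0)^{2b-2}}.\tag{2}$$
They take $2\le\lambda\le M_3$, where $M_3\in(3,4]$, and almost any initial condition with $x_0y_0>2^{1/(b-1)}$ and $x_0^2+y_0^2\ge4$. GD then converges to a minimizer of sharpness at most $1/h$. From a sweep over four learning rates, they argue that other values of $\lambda$ do not bring EoS back. They also stress that the real issue is the size of the set of initial conditions that lead to EoS. This leaves a question:

> *How much of the edge of stability does bad regularity actually remove?*

One might expect it to remove all of it. Far from the minimizers, (2) makes $x_0^2+y_0^2$ much smaller than $1/h$, whereas EoS requires $x_\infty^2+y_\infty^2\approx2/h$. GD would have to become far more unbalanced than it started, and still converge. We show that this happens.

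- **When.** EoS is impossible below $\lambda=2b$ and occurs at learning rates arbitrarily close to this value, as the initial condition moves away from the minimizers.
- **How often.** Under random initialization its probability is $h$ divided by an explicit power of $\log(1/h)$.
- **Why.** One GD step can nearly cancel the larger coordinate while greatly magnifying the smaller one. About $\log\log(1/h)$ such steps reach the edge.

★ **Main contributions.**

- We give matching upper and lower bounds on the probability of EoS (Theorem 3).
- We find the exact learning rate threshold for one-sided stability (Theorem 4).
- We construct EoS from every distant initial condition that is not perfectly balanced (Theorem 5).
- We determine the tail of the limiting sharpness, which becomes heavier as the regularity worsens (Theorem 6). The probability bounds hold at every width (Corollary 7).

Section 2 gives the background. Sections 3 and 4 state the results on EoS and balancing, and Section 5 states the convergence results they use. Section 6 discusses limitations. All proofs are in the appendices.

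## 2 Background

### 2.1 Related works on large learning rate phenomena

★ *Edge of stability.* Ahn et al. (2023) and Song and Yun (2023) prove EoS for classes of convex Lipschitz losses. Zhu et al. (2023) prove it locally for (1) with $b=2$. Gan (2026) covers every $b\ge2$ through a condition on the third and fourth derivatives of $F$ that goes back to Chen and Bruna (2023), and obtains a limiting sharpness $2/h-ch+O(h^{5/3})$. Both results on (1) start near a minimizer, with $x_0^2+y_0^2$ slightly above $2/h$. The last phase of our trajectories is of this known type, and we claim no novelty for it. Our subject is how, and how often, GD gets there when $h(x_0^2+y_0^2)\to0$.

★ *Chaos near the critical learning rate.* Zhu et al. (2023) and Sohl-Dickstein (2024) observed fractal boundaries of convergence. The closest rigorous work is Liang and Montúfar (2025), on the case $b=1$. They find the critical learning rate and show that every interval of stable sharpness values is reached from near the boundary of convergence. They also analyze GD as a three-fold covering, an idea that we use in Lemma 11. Their boundary lies at $x_0^2+y_0^2\approx4/h$, so the stable minimizers reached from it have smaller norm than the initial point. The polynomial gain in norm studied here, and its probability, are new to our knowledge.

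★ *Tools.* The coordinates $xy$ and $x^2-y^2$ follow Zhu et al. (2023). The variable $\mu/h$ in Appendix B is the gradient flow solution sharpness of Kreisler et al. (2023). Transfer operators for maps with escape (Pianigiani and Yorke, 1979) and invariant cones (Katok and Hasselblatt, 1995) are standard in dynamics. We prove every estimate that we need from these methods.

### 2.2 Notations

Fix an integer $b\ge2$. Write $u=(x,y)$ and $u_{k+1}=G(u_k)=u_k-h\nabla f(u_k)$. The map $G$ commutes with exchanging the coordinates, so **$x$ denotes the coordinate of larger modulus**, and we relabel after a step if necessary. Put
$$s=xy,\quad U=x^2+y^2,\quad g(s)=\frac{F'(s)}{s}=\frac{s^{b-2}(s^b-1)}b,\quad A=hx^2g(s),\quad B=hy^2g(s).$$
Then
$$G(x,y)=\big((1-B)x,\ (1-A)y\big).\tag{3}$$

The sharpness $S$ is the spectral norm of $\nabla^2f$. It satisfies
$$S\le|F''(s)|U+|F'(s)|,\quad\text{with equality if }F'(s)=0.\tag{4}$$
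Critical points have $s=0$ or $s^b=1$. Thus $S\le U$ at every critical point, and $S=U$ at the global minimizers. We write $S_k$ for the sharpness at $u_k$ and $S_\infty$ for the sharpness at the limit. An event involving $S_\infty$ includes the requirement that GD converges.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $b$ and on the fixed distribution in Assumption 2, unless stated otherwise. We write $X\asymp Y$ if $cY\le X\le CY$.

### 2.3 Learning rate and initialization

The following definition is the conclusion of the EoS theorem of Wang et al. (2023) for good regularity, with their best sharpening factor and without their logarithmic loss. The constant $K=K(b)$ is fixed in Proposition 10.

**Definition 1 (EoS).** A trajectory *has EoS* if it converges to a global minimizer,
$$\frac2h-Kh\le S_\infty\le\frac2h,\qquad\text{and}\qquad S_N\le\frac12S_\infty\ \text{ for some }N.$$

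The natural length scale of the problem, and the *level* of a point on that scale, are
$$\rho=(b/h)^{1/(4b-2)},\qquad w=x^2/\rho^2.$$
If $u_0=\rho\xi$ with $\xi$ fixed and off the axes, then $\lambda$ in (2) tends to a positive constant as $h\to0$. This is therefore the scale at which one-sided stability was proved.

**Assumption 2.** We have $u_0=\rho\xi$, where $\xi$ has a fixed density $\pi(\xi)\le C(1+|\xi|)^{-3}$. This density is bounded away from zero on compact subsets of $\{|\xi_1|\ne|\xi_2|\}$.

For example, one may take $u_0\sim N(0,\sigma^2I)$ and $h=a\sigma^{2-4b}$, for any fixed $a>0$ and $\sigma\to\infty$.

Three exponents appear throughout:
$$\alpha=\frac{2b-1}{2b-2},\qquad\gamma=3-\frac1b,\qquad\kappa=\frac{\log(3b-1)}{\log\gamma}.$$

## 3 Edge of stability

★ **Intuition.** Consider a point of high level on the curve $B=1$. By (3), the next iterate lies on an axis, and its level turns out to be about $w^\gamma$. We call such a step a *jump*. A slight change of the starting point moves the image onto the curve $B=1$ again, so jumps can be chained. The last jump can land where $s$ is small. There the curvature of $F$ is so much lower that GD is stable in spite of its large norm.

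To see the probability, measure area by $dx\,dy/U$. The stable region above level $r$ has measure of order $r^{-\alpha}$. Each of its points has two preimages under a jump, and a jump expands this measure by about $6b-2$. So each jump costs a factor $1/(3b-1)$. Reaching level $r$ takes about $\log\log r/\log\gamma$ jumps, at a total cost of $(\log r)^{-\kappa}$. The upper bound in the next theorem shows that all other routes together add at most a constant factor.

**Theorem 3 (probability of EoS).** *Under Assumption 2, for all sufficiently small $h$,*
$$\mathbb P(\mathrm{EoS})\asymp\mathbb P\Big(S_\infty\ge\frac1h\Big)\asymp\frac{h}{\log^\kappa(1/h)}.$$

For instance, $\kappa\approx1.76$ for $b=2$ and $\kappa\approx2.12$ for $b=3$.

We next fix the initial condition and vary the learning rate.

**Theorem 4 (threshold of one-sided stability).** *Let $h$ be given by (2).*

1. *For every $\lambda_0<2b$ there is $s_*$ with the following property. If $|x_0y_0|\ge s_*$ and $0<\lambda\le\lambda_0$, then GD converges to a critical point and $S_\infty\le x_0^2+y_0^2+4\le1/h$.*
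2. *For every $\lambda_0>2b$ there are $s_*,t_*$ with the following property. If $|x_0y_0|\ge s_*$ and $x_0^2/y_0^2\ge t_*$, then GD has EoS for all $\lambda$ in some nonempty open subinterval of $(0,\lambda_0)$.*

**Theorem 5 (EoS from every unbalanced initial condition).** *There are $s_*,\lambda_*$, depending only on $b$, with the following property. If $|x_0y_0|\ge s_*$ and $|x_0|\ne|y_0|$, then GD has EoS for all $\lambda$ in some nonempty open subinterval of $(0,\lambda_*)$.*

The exception is necessary. The diagonals $|x|=|y|$ are invariant, and the minimizers on them have sharpness $2$.

★ **Implications.**

- *Bad regularity does make EoS unlikely, but the power of $h$ is always one.* Increasing $b$ increases only the logarithmic exponent $\kappa$.
- *The degree of regularity is the exact limit of one-sided stability.* The trajectories in Theorem 4(2) enter an open set in finitely many steps, so they persist under perturbation of $u_0$. Removing a null set of initial conditions cannot extend the theorem beyond $2b$.
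- *The absence of EoS depends on the choice of learning rate.* This holds at every sufficiently distant unbalanced initial condition, although a coarse sweep can miss the relevant intervals.

## 4 Balancing

At a global minimizer, $(|x|-|y|)^2=S-2$, so sharpness measures imbalance. Gradient flow preserves $x^2-y^2$ and can only reach minimizers of sharpness at most $U_0+2$. Under Gaussian initialization, this quantity has an exponential tail on the scale $\rho^2$. GD behaves differently.

**Theorem 6 (reversed balancing).** *Under Assumption 2, for all sufficiently small $h$ and uniformly for $2\le r\le1/(h\rho^2)$,*
$$\mathbb P\big(S_\infty\ge r\rho^2\big)\asymp r^{-\alpha}(\log r)^{-\kappa}.$$
*The lower bound is attained by trajectories that start with $U_0\le C\rho^2$ and converge to global minimizers.*

★ **Implications.**

- *A large learning rate can multiply the imbalance by a power of $1/h$.* The largest $r$ in the theorem is of order $h^{-(2b-2)/(2b-1)}$.
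- *Worse regularity gives a heavier tail.* The index $\alpha=1+1/(\mathrm{dor}(F)-2)$ decreases to $1$. Since $\alpha<2$, the second moment of $S_\infty/\rho^2$ over convergent trajectories is unbounded as $h\to0$.

The same laws hold for the toy network of Wang et al. (2023), which has a linear hidden layer of arbitrary width, with activation $s^b$ and squared loss.

**Corollary 7 (any width).** *Let $f(x,y)=F(x^\top y)$ with $x,y\in\mathbb R^d$. Initialize all entries independently from $N(0,\sigma^2)$, and let $h=a\sigma^{2-4b}$. Then Theorems 3 and 6 hold, with constants depending on $a,b,d$.*

## 5 Convergence

The proofs use three regions in which the fate of GD is known. In all three statements, $h$ is sufficiently small in terms of $b$.

The first region is a trap. Let $\bar g(s)=|s|^{b-2}(|s|^b+1)/b$ and
$$T=\{|s|\le2\}\cup\{hx^2\bar g(s)\le2\}.$$

**Proposition 8.** *There is $\mu_0\in(0,1/2]$ such that, if $u_0\in T$ and $hU_0\le\mu_0$, then $U_k\le U_0+4$ for all $k$. If also $hx_0^2\bar g(s_0)<2$, then GD converges to a critical point.*

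The second region produces a limiting sharpness of a prescribed order.

**Proposition 9.** *There is $c_1\in(0,1)$ with the following property. Let $\rho^2\le\Lambda\le c_1/h$ and $\bar s=2(c_1/(h\Lambda))^{1/(2b-2)}$. On*
$$E_\Lambda=\{2\Lambda\le x^2\le3\Lambda,\ 1\le s\le\bar s\}$$
*we have $B\le1$. Every trajectory that visits $E_\Lambda$ converges to a global minimizer with $\Lambda\le S_\infty\le4\Lambda$.*

The third region produces EoS.

**Proposition 10.** *There are $s_\circ\in(0,1)$, $\mu_\circ\in(2,2.05]$, $\delta_\circ\in(0,1/2)$ and $K>0$, depending only on $b$, such that every trajectory that visits*
$$E_\circ=\{|s-s_\circ|<\delta_\circ,\ |hx^2-\mu_\circ|<\delta_\circ\}$$
*has EoS.*

## 6 Discussions

★ **Relation to the regularity theory.** Our results do not contradict the one-sided stability theorem of Wang et al. (2023). They locate its limit and quantify the claim that EoS becomes less likely. Theorem 4(1) allows larger learning rates than their theorem, but it needs large $|x_0y_0|$ and permits convergence to the critical points on the axes.

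★ **Limitations.** The trajectories that we construct are rare and pass through large loss spikes. In the setting of Theorem 3, a fraction of the initial conditions bounded away from zero diverges, by (10) below. We have not computed $s_*$, so Theorem 5 does not decide the particular point $(6,1)$ used in the sweep of Wang et al. (2023).

★ **Open directions.** Theorems 3 and 6 determine probabilities up to constants. Since the number of jumps is an integer, the leading coefficient may oscillate with $\log\log(1/h)$. We do not treat deeper products or several data points.

## References

- K. Ahn, S. Bubeck, S. Chewi, Y. T. Lee, F. Suarez, Y. Zhang (2023). Learning threshold neurons via the "edge of stability". arXiv:2212.07469.
- L. Chen, J. Bruna (2023). Beyond the edge of stability via two-step gradient updates. arXiv:2206.04172.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar (2021). Gradient descent on neural networks typically occurs at the edge of stability. arXiv:2103.00065.
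- E. Gan (2026). Product-stability: provable convergence for gradient descent on the edge of stability. arXiv:2604.02653.
- A. Katok, B. Hasselblatt (1995). *Introduction to the Modern Theory of Dynamical Systems.* Cambridge University Press.
- I. Kreisler, M. S. Nacson, D. Soudry, Y. Carmon (2023). Gradient descent monotonically decreases the sharpness of gradient flow solutions in scalar networks and beyond. ICML.
- A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein, G. Gur-Ari (2020). The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218.
- S. Liang, G. Montúfar (2025). Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351.
- G. Pianigiani, J. A. Yorke (1979). Expanding maps on sets which are almost invariant: decay and chaos. *Trans. Amer. Math. Soc.* 252.
- J. Sohl-Dickstein (2024). The boundary of neural network trainability is fractal. arXiv:2402.06184.
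- M. Song, C. Yun (2023). Trajectory alignment: understanding the edge of stability phenomenon via bifurcation theory. arXiv:2307.04204.
- Y. Wang, M. Chen, T. Zhao, M. Tao (2022). Large learning rate tames homogeneity: convergence and balancing effect. ICLR.
- Y. Wang, Z. Xu, T. Zhao, M. Tao (2023). Good regularity creates large learning rate implicit biases: edge of stability, balancing, and catapult. arXiv:2310.17087.
- X. Zhu, Z. Wang, X. Wang, M. Zhou, R. Ge (2023). Understanding edge-of-stability training dynamics with a minimalist example. arXiv:2210.03294.

# Appendix

## A Preparation for proofs

Take $h$ small enough that $\rho^2\ge2$ and $h|F'|<1$ on $[-2,2]$. A subscript $+$ denotes the value after one step. Put
$$z=hF'(s),\qquad D=x^2-y^2,\qquad t=x^2/y^2\in[1,\infty].$$
Then $AB=z^2$, and $|z|\ge1$ implies $|s|>2$. Before relabeling, (3) gives
$$x_+\pm y_+=(1\mp z)(x\pm y),\qquad D_+=(1-z^2)D,\tag{5}$$
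$$s_+=s(1-A)(1-B)=s-z(U-zs),\qquad U_+=U-z(4s-zU).\tag{6}$$
So the larger coordinate stays larger if $|z|<1$, and the coordinates trade places if $|z|>1$.

We will use the following criterion: *if $s_k$ converges and eventually $|z_k|<1$, then $u_k$ converges.* Indeed, $|D_k|$ is eventually monotone. Hence $U_k=(D_k^2+4s_k^2)^{1/2}$ and $(x_k\pm y_k)^2=U_k\pm2s_k$ converge. By (5), the signs of $x_k\pm y_k$ are eventually constant.

For $|s|\ge2$, define
$$\chi=1-s^{-b}\in[\tfrac34,\tfrac98],\qquad\nu=\frac{sF''(s)}{F'(s)}=2b-1+\frac b{s^b-1}\in[3,2b].$$
Substitution gives
$$z=\chi(s/\rho^2)^{2b-1},\qquad A=tB,\qquad B=\chi w^{2b-1}t^{-b},\qquad A^b=\chi w^{2b-1}B^{b-1}.\tag{7}$$
If $|z|<1$, then $w_+=(1-B)^2w$. If moreover $|s|,|s_+|\ge2$, then
$$A_+=\frac{\chi_+}\chi A(1-A)^{2b-2}(1-B)^{2b},\qquad B_+=\frac{\chi_+}\chi B(1-A)^{2b}(1-B)^{2b-2}.\tag{8}$$
If $|z|>1$, then
$$w_+=wB(A-1)^2/A,\qquad w_+/t_+=(1-B)^2w.\tag{9}$$
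We also have
$$B\ge2,\ A\ge3\quad\Longrightarrow\quad|s_+|\ge2|s|\ \text{ and }\ B_+\ge A.\tag{10}$$
The first conclusion follows from (6). It gives $g(s_+)\ge g(s)$, and so $B_+=hx^2(B-1)^2g(s_+)\ge A$.

Let $\Omega=\{B\le3\}$. This set contains $T$, $E_\Lambda$ and $E_\circ$. We have
$$t^b\ge w^{2b-1}/4\quad\text{on }\Omega.\tag{11}$$
For $|s|\ge2$ this follows from (7). For $|s|<2$, use $w^{2b-1}t^{-b}\le(|s|/\rho^2)^{2b-1}\le1$. In particular, points of $\Omega$ with high level lie off the diagonals.

Finally, let
$$dm=\frac{dx\,dy}{U},\qquad W(u)=\frac{U_+}{U\,|\det\nabla G(u)|}.$$
Thus $1/W$ is the Jacobian of $G$ with respect to $m$. Differentiating $G$ gives
$$\det\nabla G=1-z^2-hF''(s)(U+2zs)=1-\nu(A+B)-(2\nu+1)AB,\tag{12}$$
where the second form holds for $|s|\ge2$.

**Lemma 11 (preimages).** *Let $v$ lie off the diagonals. Then so do all its preimages.*

1. *Exactly one preimage has $z>1$, and exactly one has $z<-1$. Both satisfy $W\le1/6$.*
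2. *At most one further preimage lies outside $T$. It satisfies $|z|<1$, $0<B<1<A$ and $W\le\min\{1/2,1/A\}$.*

*Proof.* Outside $T$ we have $|s|>2$ and $A>2g/\bar g\ge6/5$. If $|z|>1$, we also have $|s|>2$ and $A>1$. Whenever $|s|>2$ and $A>1$, equations (6) and (12) give
$$U_+/U\le1+z^2,\qquad-\det\nabla G\ge3(A+B)+7z^2-1\ge2A+7z^2.$$
Hence $W\le1/2$, and $W\le1/A$ if $|z|<1$. If $|z|>1$, then $A+B>2$. In that case $-\det\nabla G\ge5+7z^2\ge6(1+z^2)$, so $W\le1/6$.

Let $p,q\ne0$ be the sum and the difference of the coordinates of $v$. By (5), preimages lie off the diagonals and have $z\ne\pm1$. They correspond bijectively to the zeros of
$$P(s)=4s-\frac{p^2}{(1-z)^2}+\frac{q^2}{(1+z)^2},\qquad z=hF'(s).$$
At a zero, differentiation and (12) give
$$P'(s)=4-\frac{4hF''(s)(U+2zs)}{1-z^2}=\frac{4\det\nabla G}{1-z^2}.$$
Each of the sets $\{s:z>1\}$ and $\{s:z<-1\}$ is a half-line on which $P$ runs from $-\infty$ to $+\infty$. Every zero there has $P'>0$, so each half-line contains exactly one zero.

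A preimage outside $T$ with $|z|<1$ has $0<B<1<A$, and hence $ss_+<0$. The value $s_+$ is determined by $v$, and the set $\{s:|s|>2,\ |z|<1,\ ss_+<0\}$ is an interval. By (6), every zero in it has $A>1$, and therefore $P'<0$. So it contains at most one zero. ∎

**Lemma 12 (jumps).** *There is $r_0$ such that, if $|z|>1$, $u_+\in\Omega$ and $w_+\ge r_0$, then*
$$|B-1|\le Cw_+^{-1/4},\qquad w_+=w^\gamma\big(1+O(w_+^{-1/6})\big),\qquad W=\frac{1+O(w_+^{-1/6})}{6b-2}.$$

*Proof.* By (7), $w\ge|s|/\rho^2\ge c$. By (9) and (11),
$$(1-B)^2w=w_+/t_+\le Cw_+^{-(b-1)/b}\le Cw_+^{-1/2}.$$
This is the first claim.

Now (7) gives $A\asymp w^{\gamma-1}$, and (9) gives $w_+\le Cw^\gamma$. Therefore $w\ge cw_+^{1/3}$ and $A\ge cw_+^{1/2}$. Also $|s|^{2b-1}\ge c|z|\ge cA^{1/2}$, so $|s|^b\ge cw^{1/2}\ge cw_+^{1/6}$.

Put $\eta=w_+^{-1/6}$. We have shown that $B$ and $\chi$ equal $1+O(\eta)$, that $\nu=2b-1+O(\eta)$, and that $A^{-1/2}=O(\eta)$. Equations (7) and (9) give the second claim. Equations (6) and (12) give
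$$U_+/U=A(1+O(\eta)),\qquad|\det\nabla G|=(3\nu+1)A(1+O(\eta)),$$
which proves the third. ∎

We take $r_0$ so large that each of the three error terms is at most $1/2$, and that $t>1$ on $\Omega\cap\{w\ge r_0\}$. In particular, the point $u$ in Lemma 12 satisfies $1/2\le B\le3/2$ and lies in $\Omega$.

## B Proofs of convergence

**Proof of Proposition 8.** If $u\in T$ and $|s|>2$, then $0<B\le A\le2$. By (3), neither coordinate grows in modulus. Thus neither $U$ nor $hx^2\bar g(s)$ increases, and $u_+\in T$.

Suppose that $j$ is the first time with $|s_j|\le2$. We show by induction that $|s_k|\le2$ and $|D_k|\le|D_j|$ for $k\ge j$. These bounds imply $U_k\le U_0+4$ and $|z_k|<1$, so $|D_{k+1}|\le|D_k|$. By (6),
$$s_{k+1}=s_k-\tau_kF'(s_k),\qquad\tau_k=h(U_k-z_ks_k)\in\big[h|s_k|,\ 2\mu_0+8h\big].$$
For small $\mu_0$ and $h$, the map $s\mapsto s-\tau_kF'(s)$ is increasing on $[-2,2]$ and moves neither endpoint outward. So $|s_{k+1}|\le2$, which completes the induction.

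Now assume $hx_0^2\bar g(s_0)<2$. While $|s_k|>2$, the number $A_k$ stays in a compact subset of $(0,2)$. So $|s_k|$ decreases geometrically, and $j$ is finite. After time $j$, the sequence $s_k$ never crosses a zero of $F'$ and is therefore monotone. Since $|s_{k+1}-s_k|\ge h|s_kF'(s_k)|$ and $F'(0)=0$, its limit is a zero of $F'$. The criterion in Appendix A gives convergence. ∎

**Proof of Proposition 9.** We have $\bar s\ge2$ and
$$\bar s/\Lambda=2(c_1/b)^{1/(2b-2)}(\Lambda/\rho^2)^{-\alpha}.\tag{13}$$
Choose $c_1\le2^{-2b-1}$ small enough that this is at most $1/4$. Then $2\Lambda\le U\le4\Lambda$ on $E_\Lambda$.

On $[1,\bar s]$ we have $0\le F''\le2\bar s^{2b-2}\le1/(4h\Lambda)$. So whenever $1\le s\le\bar s$ and $U\le4\Lambda$, we have $0\le zU\le s-1$. This gives $z\le1/2$ and $A+B=zU/s\le1$. By (6),
$$1\le s_+\le s-zs,\qquad0\le U-U_+\le4zs\le4(s-s_+).$$
These conditions persist. Hence $s_k$ decreases to $1$, GD converges, and $4\Lambda\ge U_\infty\ge2\Lambda-4\bar s\ge\Lambda$. ∎

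**Proof of Proposition 10.** Put $\delta=s-1$, $\mu=h\sqrt{D^2+4}$ and $\varepsilon=\mu-2$. Note that $h^2U^2=\mu^2+4h^2(s^2-1)$. For $|s|\le2$ and $1\le\mu\le3$, equations (5) and (6) give
$$s_+=s-\mu F'(s)+O(h^2\delta^2),\qquad\mu-\mu_+\asymp h^2F'(s)^2.\tag{14}$$

*Part I: limiting sharpness.* This part is a weaker form of the local theorems of Zhu et al. (2023) and Gan (2026), included for completeness. We have $F'(1+\delta)=\delta+a_2\delta^2+a_3\delta^3+O(\delta^4)$, where
$$a_2=\tfrac32(b-1),\qquad a_3=\tfrac16(b-1)(7b-11).$$
Let $\beta=4a_2^2-2a_3=(b-1)(20b-16)/3>0$. Near $\delta=0$, use the coordinate $\zeta=\delta+a_2\delta^2$ and put $V=\beta\zeta^2$. Substituting in (14) gives
$$\zeta_+=-\zeta\Big[1+\varepsilon-V+O\big(|\delta|(|\varepsilon|+V+h^2)\big)\Big].$$
So there is $\varepsilon_0\in(0,1/20]$ with the following property. If $|\varepsilon|\le2\varepsilon_0$ and $V\le7\varepsilon_0$, then the next iterate stays in the coordinate neighborhood, and
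$$V_+=V(1+2\varepsilon-2V+R),\qquad|R|\le\tfrac14(|\varepsilon|+V+h^2),\qquad ch^2V\le\varepsilon-\varepsilon_+\le C_1h^2V.$$
We take $\varepsilon_0$ small enough that the factor multiplying $V$ in the first equation is positive.

Start in the set $\mathcal N=\{0<V<\varepsilon<2\varepsilon_0\}$. In the variables $(s,\mu)$, this set is open and independent of $h$. Let $H=3\varepsilon+Kh^2-V$, which is initially positive. If $H\ge0$, then $|\varepsilon|\le(H+V+Kh^2)/3$, and therefore
$$2\varepsilon-2V+R\le\tfrac34H-V-\big(\tfrac7{12}K-\tfrac14\big)h^2.$$
It follows that
$$H_+\ge\big(1-\tfrac34V\big)H+\big(\tfrac7{12}K-\tfrac14-3C_1\big)h^2V\ge0$$
for a sufficiently large $K$. Since $\varepsilon$ decreases, the bound $H\ge0$ keeps $V\le7\varepsilon_0$ and $\varepsilon\ge-Kh^2/3\ge-2\varepsilon_0$ when $h$ is small. The estimates therefore hold at all times.

Thus $\varepsilon_k$ converges, $\sum V_k<\infty$, and $s_k\to1$. Every $\delta_k$ is nonzero, and $|\delta_{k+1}/\delta_k|\to1+\varepsilon_\infty$ by (14). This forces $\varepsilon_\infty\le0$. So GD converges to a global minimizer with $S_\infty=\mu_\infty/h\in[2/h-Kh,\,2/h]$.

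*Part II: a point of low sharpness.* Let $\mu_\circ=2+\varepsilon_0$ and $\psi(s)=s-\mu_\circ F'(s)$. Choose $s^{(0)}\in(1/2,1)$ with $(s^{(0)},\mu_\circ)\in\mathcal N$. We have $\psi(0)=0$ and $\psi(s)>s$ on $(0,1)$. So there is a decreasing positive sequence with $\psi(s^{(j+1)})=s^{(j)}$, and it tends to $0$.

Some term $s_\circ=s^{(n)}$ satisfies $|F''(s_\circ)|\le0.44$. For $b\ge3$, this follows from $F''(0)=0$. For $b=2$, the bound $\psi(s)\le5s/2$ puts a term in $[1/5,1/2]$, where $|F''(s)|=(1-3s^2)/2\le0.44$.

On $E_\circ$ we have $\mu=hx^2+O(h^2)$. Take $\delta_\circ$ small and then $h$ small. By (14) and continuity, every point of $E_\circ$ reaches $\mathcal N$ in $n$ steps. By (4), its own sharpness is at most $0.95/h\le S_\infty/2$. ∎

## C Proofs of results for random initialization

On each of the four sectors between the diagonals,
$$dm\asymp\frac{ds\,dw}{\rho^2w^2}.\tag{15}$$
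Under Assumption 2, the density of $u_0$ with respect to $m$ is
$$\phi_0=|\xi|^2\pi(\xi)\le C\min\{1,w^{-1/2}\}.\tag{16}$$

### C.1 Proofs of EoS and reversed balancing

**Proof of Theorems 3 and 6.** Put $r_h=1/(h\rho^2)=\rho^{4b-4}/b$. Then $r_h^{-\alpha}\asymp h$ and $\log r_h\asymp\log(1/h)$. It suffices to treat $r$ larger than a constant. For smaller $r$, the upper bound is trivial and the lower bound follows by monotonicity.

*Upper bounds.* Suppose that $S_\infty\ge r\rho^2$ with $r\le r_h$. A convergent trajectory enters $T$. Its first point in $T$ must have $U>\mu_0r\rho^2$, since otherwise Proposition 8 gives
$$S_\infty\le r\rho^2/2+4<r\rho^2.$$
So this point has level at least $\mu_0r/2$. Lemma 13 bounds the probability by $Cr^{-\alpha}(\log r)^{-\kappa}$. Taking $r=r_h$ gives the upper bounds in Theorem 3, because EoS implies $S_\infty\ge1/h$.

*Lower bounds.* Suppose first that $r\le c_1r_h$, and let $\Lambda=r\rho^2$. By (13) and (15), $m(E_\Lambda)\asymp r^{-\alpha}$. Lemma 14 and Proposition 9 give the lower bound in Theorem 6.

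Next, $E_\circ\subset\Omega\cap\{r_h\le w\le3r_h\}$, and $m(E_\circ)\asymp h$ by (15). Lemma 14 and Proposition 10 give
$$\mathbb P(\mathrm{EoS})\ge ch\log^{-\kappa}(1/h).$$
This proves Theorem 3. It also covers the remaining range $c_1r_h\le r\le r_h$ of Theorem 6. ∎

**Proof of Corollary 7.** In width $d$, a GD step still multiplies the vectors $x\pm y$ by $1\mp z$, and $4s=\|x+y\|^2-\|x-y\|^2$. Consider the scalar problem whose initial coordinate sum and difference are
$$p=\pm\|x_0+y_0\|,\qquad q=\pm\|x_0-y_0\|,$$
with independent uniform signs. It has the same $s_k$ and $U_k$, and it converges exactly when the vector problem does. The density of $(p,q)$ is proportional to $|pq|^{d-1}e^{-(p^2+q^2)/(4\sigma^2)}$, so Assumption 2 holds. The only property of the sharpness used above is (4), which holds in every width. ∎

### C.2 Supplementary lemmas

**Lemma 13.** *Let $2\le r\le1/(h\rho^2)$. The probability that GD enters $T$, and does so first at a level at least $r$, is at most $Cr^{-\alpha}(\log r)^{-\kappa}$.*

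*Proof.* We work off the diagonals. This loses a null set, since $G$ is a local diffeomorphism outside $T$. Define
$$(\mathcal L\phi)(v)=\sum_{u\notin T,\ G(u)=v}W(u)\phi(u),\qquad\Phi=\sum_{k\ge0}\mathcal L^k\phi_0.$$
By the change of variables formula, $\mathcal L^k\phi_0$ is the $m$-density of $u_k$ on the event that $u_0,\dots,u_{k-1}\notin T$. So the probability in question equals $\int_{T\cap\{w\ge r\}}\Phi\,dm$.

By Lemma 11, $\mathcal L1\le\frac16+\frac16+\frac12=\frac56$. Hence $\Phi\le C$ and $\Phi=\phi_0+\mathcal L\Phi$.

We now improve this bound at high levels. For $R>0$, let
$$M_0(R)=\sup\{\Phi(u):B\le3,\ w\ge R\},\qquad M_1(R)=\sup\{\Phi(u):\tfrac12\le B\le3,\ w\ge R\}.$$
Take $R\ge r_0$ and $v\in\Omega$ of level at least $R$. Put $\tilde R=R^{1/\gamma}/2$. By Lemma 12, the two preimages of $v$ with $|z|>1$ belong to the set defining $M_1(\tilde R)$. The third preimage outside $T$, if it exists, has $0<B<1$ and $w\ge w_+$. It therefore belongs to the set defining $M_0(R)$. Using (16), we obtain
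$$M_0(R)\le CR^{-1/2}+\tfrac13M_1(\tilde R)+\tfrac12M_0(R).\tag{17}$$

Suppose in addition that $v$ has $B\ge1/2$. Then $v$ has $|z|\ge1/2$, so it has $|s|>2$ when $h$ is small. For the third preimage, (7) and (8) give
$$cR^{(2b-1)/b}\le A_+\le\tfrac32A^{2b-1}.$$
Its weight is therefore at most $1/A\le CR^{-1/b}$. By Lemma 12, the other two weights sum to $1/(3b-1)+O(R^{-1/6})$. Since $\Phi$ is bounded,
$$M_1(R)\le\frac{M_1(\tilde R)}{3b-1}+CR^{-1/(3b)}.\tag{18}$$

Set $R_0=r_0$ and $R_{j+1}=(2R_j)^\gamma$, so that $\log R_j\asymp\gamma^j$. Iterating (18) gives
$$(3b-1)^jM_1(R_j)\le M_1(R_0)+C\sum_{i\ge1}(3b-1)^iR_i^{-1/(3b)}\le C.$$
We have $\gamma^\kappa=3b-1$, and $M_1$ is nonincreasing. Hence $M_1(R)\le C(\log R)^{-\kappa}$ for $R\ge2$. By (17), the same bound holds for $M_0$.

Finally, $T\subset\Omega$, and $|s|\le2+2\rho^2w^{-1/(2b-2)}$ on $T$. By (15),
$$m(T\cap\{w\ge r\})\le C\int_r^\infty\big(\rho^{-2}+w^{-1/(2b-2)}\big)\frac{dw}{w^2}\le Cr^{-\alpha},$$
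where the last step uses $r\le\rho^{4b-4}$. Multiplying by $M_0(r)$ proves the lemma. ∎

**Lemma 14.** *Let $r\ge4r_0$, and let $E\subset\Omega\cap\{r\le w\le3r\}$ be measurable. With probability at least $c\,m(E)(\log r)^{-\kappa}$, GD starts at a level at most $C$ and visits $E$.*

*Proof.* Let $n$ be the largest integer with $\gamma^{-n}\log r\ge\log(4r_0)$. Then $\gamma^n\asymp\log r$.

From $v\in E$, take $n$ backward steps, each time choosing the preimage with $z>1$ or the one with $z<-1$. Let $w^{(j)}$ be the level after $j$ backward steps. As long as $w^{(j)}\ge r_0$, Lemma 12 shows that the next point lies in $\Omega$ and that
$$|\log w^{(j+1)}-\gamma^{-1}\log w^{(j)}|\le\log2.$$
Since $\gamma>2$, induction gives $|\log w^{(j)}-\gamma^{-j}\log w^{(0)}|\le\log4$. Hence
$$w^{(j)}\ge\tfrac14(4r_0)^{\gamma^{n-j}}\ge r_0\quad(j\le n),\qquad w^{(n)}\le C.$$

This yields $2^n$ preimages of $v$ under $G^n$. They are distinct because their sequences of signs of $z$ differ. The errors $(w^{(j)})^{-1/6}$ have a bounded sum. So along each chain, the product of the weights $W$ is at least $c(6b-2)^{-n}$.

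By (11), the starting points of the chains, divided by $\rho$, lie in a fixed compact set off the diagonals. There $\phi_0\ge c$. The change of variables formula for $G^n$ bounds the probability from below by
$$c\,2^n(6b-2)^{-n}m(E)=c\,\gamma^{-\kappa n}m(E)\asymp(\log r)^{-\kappa}m(E).\qquad∎$$

## D Proofs of results for a fixed initial condition

### D.1 Proof of one-sided stability

**Proof of Theorem 4(1).** For large $s_*$, equation (2) gives
$$hx_0^2\bar g(s_0)\le\lambda_0(1+|s_0|^{-b})/b<2,\qquad h(U_0+4)\le\lambda_0s_0^{2-2b}\le\mu_0,$$
and $h$ is as small as needed. Proposition 8 gives convergence, with $S_\infty\le U_0+4\le1/h$. ∎

### D.2 Proof of EoS

Fix $u_0$ and regard every quantity at time $k$ as a function of $h$. Write $\dot X=d\log|X|/d\log h$. Where $|s|>2$ and $t>1$,
$$\dot A=1+(\nu+1)\dot x+(\nu-1)\dot y,\qquad\dot B=1+(\nu-1)\dot x+(\nu+1)\dot y,\qquad\dot w=2\dot x+\tfrac1{2b-1}.$$
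The *cone condition* is that $\dot y\ge0$ and $\dot x\ge-\dot y/10$. Since $3\le\nu\le2b$, it implies
$$\Gamma\le\dot A,\dot B\le(2b+1)\Gamma,\qquad|\dot w|\le2(1+|\dot x|),\qquad\text{where }\Gamma=1+|\dot x|+\dot y.\tag{19}$$
In particular, $A$ and $B$ increase with $h$. The logarithmic derivatives of the new coordinates $(1-B)x$ and $(1-A)y$ are
$$\dot x+\frac B{B-1}\dot B\qquad\text{and}\qquad\dot y+\frac A{A-1}\dot A.\tag{20}$$

Fix $\theta\in(0,1]$. We first enlarge $r_0$ and choose $\mu_1>0$ small, in terms of $b$ and $\theta$. We then choose $t_*$ large, and finally $s_*$ large.

An *arc at time $k$* is a compact interval of learning rates with two properties.

- Throughout the interval, $u_k$ satisfies $A\ge3/2$, $B\le2$, $w\ge r_0$, $hx^2\le\mu_1$ and the cone condition.
- At the left end $A=3/2$, and at the right end $A\ge2+\theta$.

The arc is *full* if $B=2$ at its right end. It is *narrow* if
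$$Q:=(1+|\dot x|)/\dot y\le w^{-1/5}$$
throughout, where $Q=\infty$ if $\dot y=0$.

On an arc, $g(s)\ge3/(2\mu_1)$. So $|s|$ is as large, and $\chi$ as close to $1$, as we wish. By (7), $t$ is large, $B$ is small at the left end, and
$$A\le Cw^2,\qquad B\ge cw^{-3}.\tag{21}$$

We use two operations, each of which passes to a subinterval and advances time by one step. *Waiting* (Lemma 16) lowers the level slightly. *Jumping* (Lemma 17) raises it to about $w^\gamma$, and is applied to the part of a full arc where $1\le B\le2$.

**Proof of Theorems 4(2) and 5.** Below, $o(1)$ refers to $s_*\to\infty$, uniformly in $u_0$.

*Step 1: a full narrow arc exists.* There are two cases.

Suppose that $t_0\ge t_*$. Consider the interval of $h$ on which $3/2\le A_0\le2+\theta$. There $\dot x=\dot y=0$, $B=A/t_0$ and $hx^2\le3/g(s_0)$. By (7), $w\asymp\bar w:=t_0^{(b-1)/(2b-1)}$, which is large. So this interval is an arc at time $0$.

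Wait $k=\lceil\bar w\rceil$ times. By Lemma 16, the levels change by a factor $1-O(1/\bar w)$, so each step is allowed. At the end $Q\le2^{2-k}+C\bar w^{-2}$, so the arc is narrow. It is also full, since otherwise $A\ge(1+\theta)^k$ at its right end, contrary to (21).

Suppose instead that $1<t_0<t_*$. We construct nested intervals $J_k$ on which, at time $k$, we have $t>1$ and $\dot x,\dot y\ge0$, and $B$ increases from $1$ to $3$. On such an interval $|z|>1$, so $|s|>2$. Start with $J_0=\{h:1\le B_0\le3\}$.

At the left end of $J_k$ we have $B_+=0$. At its right end $B_+\ge3$, by (10). Let $J_{k+1}$ end at the first point where $B_+=3$, and begin at the last earlier point where $B_+=1$. On $J_{k+1}$, the new logarithmic derivatives are nonnegative by (20), and
$$t_+=\frac1t\Big(t+\frac{t-1}{B-1}\Big)^2\ge2t-1.$$
By (19), $B_+$ is increasing. So the construction continues, and $t$ tends to infinity uniformly. By (7), so does $w$.

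Stop at the first $k$ with $w\ge r_0$ on $J_k$. On each $J_j$, the level varies by a factor at most $9$, because $|\dot w|\le2\dot B$. Also $w_+\le Cw^\gamma$, by (7) and (9). So the level on $J_k$ is bounded in terms of $b$, $r_0$ and $t_*$.

In both cases, $h\le3t_*/(x_0^2g(s_0))=o(1)$, and therefore $h\rho^2=o(1)$. In the second case, Lemma 17 thus applies to the part of $J_k$ where $B\le2$, and it gives a full narrow arc. Note also that, in both cases, $h$ varies by a factor at most $3$ on the initial interval.

*Step 2: climbing above a prescribed level.* Define
$$w_\circ(h)=\frac{\mu_\circ}{h\rho^2},\qquad w_\dagger(h)=w_\circ(h)^{1/\gamma^2}.$$
Both tend to infinity. The first is the level of $E_\circ$, and the second lies two jumps below it.

As long as $w\le w_\dagger$ at some point of the current arc, jump. This is allowed: Lemma 15 gives $w\le Cw_\dagger$ on the whole arc, so
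$$h\rho^2w^\gamma\le Cw_\circ^{1/\gamma-1}=o(1).$$
Each jump at least doubles the level. After finitely many jumps, possibly none, we have a full narrow arc with $w>w_\dagger$ everywhere.

*Step 3: descending to that level.* Wait until $w\le w_\dagger$ first holds at some point of the arc. By Lemma 16, this takes finitely many steps, and the arc stays full and narrow. At that point $w\ge(1-Cw_\dagger^{-2})w_\dagger$. By Lemma 15, $w=w_\dagger(1+o(1))$ on the whole arc.

*Step 4: two final jumps.* Jump once, which is allowed as in Step 2. This gives a full arc with $w=w_\circ^{1/\gamma}(1+o(1))$.

By (6), the values of $s_+$ at the two ends of this arc have opposite signs and modulus greater than $1$. So some $h$ in the arc gives $s_+=s_\circ$. For this $h$ we have $|s|(A-1)|B-1|<1$. Since $|s|\ge4$ and $A\ge3/2$, it follows that $B>1/2$. Thus $A=tB$ is large, $|z|>1$, and $w_+\ge w$ by (9). Also $u_+\in T\subset\Omega$.

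Lemma 12 now gives $w_+=w_\circ(1+o(1))$, that is, $hx_+^2=\mu_\circ+o(1)$. So $u_+\in E_\circ$. The inequalities defining $E_\circ$ are strict, so they hold on an open interval of learning rates. By Proposition 10, all of these learning rates give EoS.

*Step 5: the size of $\lambda$.* By (2),
$$\lambda=\frac{bA_0}{\chi_0}\Big(1+\frac1{t_0}+\frac4{x_0^2}\Big).$$
If $t_0\ge t_*$, this is at most $b(2+\theta)(1+1/t_*+o(1))$. That is below any given $\lambda_0>2b$ when $\theta$ is small and $t_*,s_*$ are large, which proves Theorem 4(2). For Theorem 5, take $\theta=1$. In both cases $A_0\le3t_*$, so $\lambda$ is bounded in terms of $b$. ∎

### D.3 Supplementary lemmas

The constants $c,C$ in these lemmas depend only on $b$.

**Lemma 15.** *On a narrow arc, the ratios $\max w/\min w$ and $\max h/\min h$ are at most $2$. They tend to $1$ as $\min w\to\infty$.*

*Proof.* By narrowness and (19), $1\le w^{-1/5}\dot A$ and $|\dot w|\le2w^{-1/5}\dot A$. Therefore
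$$|d(w^{1/5})|\le d\log A,\qquad d\log h\le w^{-1/5}\,d\log A.$$
By (21), the total increase of $\log A$ is at most $C\log\max w$. Integrating the first inequality gives
$$(\max w)^{1/5}-(\min w)^{1/5}\le C\log\max w.$$
Since $r_0$ is large, this proves the claims for $w$. Integrating the second inequality then proves them for $h$. ∎

**Lemma 16 (waiting).** *Let $I$ be an arc at time $k$ on which $w\ge2r_0$. Then some subinterval $I_+$ is an arc at time $k+1$, and on it*
$$1-Cw^{-2}\le\frac{w_+}w\le1-cw^{-3},\qquad Q_+\le\min\{1,Q/2\}+Cw^{-2}.$$
*If $I$ is full, so is $I_+$. If $I$ is narrow, so is $I_+$. If $I_+$ is not full, then it has the same right end as $I$, and there $A_+\ge(1+\theta)A$.*

*Proof.* Let $I'$ be the initial segment of $I$ on which $BA^{2b}\le4\cdot9^b$. It contains the left end of $I$. By (7), $BA^{2b}=\chi^2(w^2B)^{2b-1}$. So on $I'$,
$$B\le Cw^{-2},\qquad z^2=AB\le CB^{1-1/(2b)}<1.$$
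Hence $w_+=(1-B)^2w$. Together with (21), this gives the bounds on $w_+/w$, as well as $w_+\ge r_0$ and $hx_+^2\le\mu_1$.

Since $|s_+|\ge|s|/3$, both $\chi$ and $\chi_+$ are close to $1$. By (8),
$$A_+=\omega_1A(A-1)^{2b-2},\qquad B_+=\omega_2B(A-1)^{2b},\qquad\omega_1,\omega_2\in[(1+\theta)^{-1},2].$$
At the left end, $A_+<3/2$ and $B_+<2$. At a point with $BA^{2b}=4\cdot9^b$, the inequality $A-1\ge A/3$ gives $B_+\ge2$. There are thus two possibilities.

- The value $B_+=2$ is reached on $I'$. End $I_+$ at the first such point. There $A_+=2t_+\ge3$.
- Otherwise $I'=I$, so $I$ is not full. Keep its right end, where $A_+\ge(1+\theta)A$.

In either case, begin $I_+$ at the last earlier point where $A_+=3/2$.

Finally, (19) and (20) give
$$\dot y_+\ge\dot y+\Gamma,\qquad|\dot x_+-\dot x|\le Cw^{-2}\Gamma.$$
So the cone condition is preserved. Since $\dot y+\Gamma\ge\max\{2\dot y,1+|\dot x|\}$, the bound on $Q_+$ follows. If $Q\le w^{-1/5}$, this bound gives $Q_+\le w^{-1/5}\le w_+^{-1/5}$. ∎

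**Lemma 17 (jumping).** *Let $J$ be an interval of learning rates on which, at time $k$, the quantity $B$ increases from $1$ to $2$. Suppose that on $J$ the cone condition holds, $w\ge r_0$, and $2h\rho^2w^\gamma\le\mu_1$. Then some subinterval of $J$ is a full narrow arc at time $k+1$, and on it*
$$w_+=w^\gamma\big(1+O(w^{-1/6})\big).$$

*Proof.* By (11), $A=tB\ge3$. So $|z|>1$, and $w_+\ge w$ by (9). At the left end of $J$ we have $s_+=0$, so $A_+\le0$ and $B_+=0$. At the right end, $B_+\ge3$ by (10).

Take the subinterval that ends at the first point where $B_+=2$, and begins at the last earlier point where $A_+=3/2$. On it, $u_+\in\Omega$. Lemma 12 gives the formula for $w_+$, and hence $hx_+^2=h\rho^2w_+\le\mu_1$. It also gives $0<B-1\le Cw_+^{-1/4}$. At the right end, $A_+=2t_+\ge3$.

The coordinates trade places, so (19) and (20) give
$$\dot y_+=\dot x+\dot B+\frac{\dot B}{B-1}\ge\frac\Gamma{B-1},\qquad0\le\dot x_+\le C\Gamma.$$
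Thus the cone condition holds, and $Q_+\le C(B-1)\le w_+^{-1/5}$. ∎
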